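# How Slowly Must a Locally Modulated Gossip Matrix Mix? Satisfiability Versus Finding the Worst Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Keval and Borkar steer a multi-agent Markov decision process by letting every agent adjust its own row of a gossip matrix, so that the stationary distribution picks out the agent furthest above its cost bound. We ask how slowly such a matrix must mix. We allow every deterministic rule in which an agent uses only the cost history of its neighbourhood. If the stationary distribution is to have average regret $\epsilon$, the answer is set by the diameter of the graph. The mixing time is $1$ for diameter one, $\Theta(1/\epsilon)$ for diameter two, and $\exp((1/\epsilon)^{\Theta(1)})$ for every larger diameter. The last bound becomes $\exp(\Theta(1/\epsilon))$ on trees and for reversible rules, while irreversible rules attain arbitrarily small exponents on suitable graphs. If the agents only have to meet feasible bounds, the answer is $\Theta(1/\epsilon)$ on every non-complete graph. We also prove that, among smooth, steep, separable regularisers applied row by row on a non-complete graph, only the entropy gives sublinear regret.

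## 1 Introduction

Repeated averaging with a stochastic matrix computes a weighted mean, the weights being the stationary distribution. Keval and Borkar [1] use this to let a network choose the weights of a multi-criterion problem without any agent storing them. Each agent modulates its own row by Multiplicative Weights or by Metropolis–Hastings, and Q-learning minimises the resulting weighted cost. This section describes two issues raised by the device.

### 1.1 Concentration and Mixing

The analysis in [1] treats the weights as having settled on the worst performing agent, and the gossip as having reached consensus. These requirements conflict. At low temperature the Metropolis–Hastings matrix has the right stationary distribution, but it can take exponentially long to mix. Is this a defect of one scheme, or the price of every scheme in which the agents set their rows locally? We show that a superpolynomial price is unavoidable exactly when two agents are at distance at least three.

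### 1.2 Satisfiability and Regret

Finding the worst agent is a regret problem, whereas meeting prescribed bounds is an approachability problem. Without a network the two are equivalent [2]. With local modulation their costs differ greatly. The table gives the optimal mixing time on a fixed graph for accuracy $\epsilon$ over $T$ rounds, where $C/\sqrt T\le\epsilon\le1/C$. All constants may depend on the graph.

| Diameter | Satisfiability (Theorem 1) | Regret (Theorem 2) |
|---|---|---|
| $1$ | $1$ | $1$ |
| $2$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| $\ge3$ | $\Theta(1/\epsilon)$ | $\exp((1/\epsilon)^{\Theta(1)})$ |
| $\ge3$, trees or reversible rules | $\Theta(1/\epsilon)$ | $\exp(\Theta(1/\epsilon))$ |

Theorem 3 shows that the exponent in the third row must depend on the graph. Theorem 4 takes up the question in [1] of what could replace Multiplicative Weights.

## 2 Overview of Earlier Work

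- **Slow mixing at low temperature.** Hajek [3] and Holley and Stroock [4] relate the speed of simulated annealing to the depth of local optima. Recent results of this kind include [5, 6]. They concern transition probabilities of a prescribed form. Our lower bound covers all local rules, including irreversible and time-varying ones with unlimited memory. The diameter-two case shows that local optima alone do not force exponentially slow mixing.
- **Learning through stationary distributions.** Blum and Mansour [7] place a learner in each row of a stochastic matrix and play the stationary distribution. Foster and Rakhlin [8] and Bowling and Zinkevich [9] give versions on graphs, which control regret against neighbouring actions. In these works the feedback to a row depends on the centrally computed stationary distribution, and mixing is not charged for.
- **Circulation and regret.** A field with non-zero circulation lets an adversary force linear regret by cycling; see [10, 11] and their references. Lemma 6 is an instance of this idea. The new part of Theorem 4 is to determine when the stationary distribution has no circulation.

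We know of no earlier lower bound on mixing that holds for arbitrary local modulation.

## 3 Problem Statement

Let $G=([N],E)$ be a connected undirected graph with $N\ge2$. Write $\mathscr N(i)$ for the neighbours of $i$, and $\mathscr N[i]=\mathscr N(i)\cup\{i\}$. In round $t=1,\dots,T$ the agents choose a stochastic matrix $P_t$. A vector $v_t\in[-1,1]^N$ of excess costs is then revealed. Put $S_t=\sum_{s\le t}v_s$. A *local rule* satisfies the following.

**Assumption 1.** $P_t$ is irreducible, and $P_t(i,j)=0$ for $j\notin\mathscr N[i]$.

**Assumption 2.** Row $i$ of $P_t$ is a deterministic function of $\{v_s(j):s<t,\ j\in\mathscr N[i]\}$. The function may depend arbitrarily on $i,t,T$ and $G$.

Let $\pi_t$ be the stationary distribution of $P_t$. A rule is *reversible* if $\pi_t(i)P_t(i,j)=\pi_t(j)P_t(j,i)>0$ always holds on every edge. On a tree every rule is reversible. We consider two guarantees.

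- The rule has **regret** at most $R$ if $\max_iS_T(i)-\sum_t\langle\pi_t,v_t\rangle\le R$ for every sequence.
- The rule has **violation** at most $R$ if $\max_iS_T(i)\le R$ for every *admissible* sequence. A sequence is admissible if it satisfies Blackwell's condition [12], $\langle\pi_t,v_t\rangle\le0$ for all $t$.

In the setting of [1], let $g^i(\sigma)$ be the average cost of agent $i$ under a joint policy $\sigma$, and let $\beta^i$ be its bound. Suppose round $t$ uses a policy $\sigma_t$ minimising $\langle\pi_t,g(\sigma)\rangle$, and put $v_t=g(\sigma_t)-\beta$, with costs scaled to fit our range. Then
$$\langle\pi_t,v_t\rangle\le\min_\sigma\max_i\,(g^i(\sigma)-\beta^i).$$
Feasible bounds therefore give an admissible sequence, and violation $R$ meets them on average to within $R/T$. Regret $R$ attains the min–max value to within $R/T$, whether or not the bounds are feasible.

Let $\|\cdot\|$ denote total variation distance. The mixing time is
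$$\tau(P)=\min\{n:\|P^n(i,\cdot)-P^n(j,\cdot)\|\le\tfrac12\text{ for all }i,j\}.$$
This is the number of gossip steps needed to halve the spread of every vector. The *cost* of a rule is the supremum of $\frac1T\sum_t\tau(P_t)$ over the sequences covered by its guarantee. Let $\mathcal C_{\rm reg}$ and $\mathcal C_{\rm sat}$ be the infimal costs of local rules with regret, respectively violation, at most $R$. Clearly $\mathcal C_{\rm sat}\le\mathcal C_{\rm reg}$. The goal is to determine both in terms of $T/R=1/\epsilon$.

**Remark 1.** We study the weighting mechanism only, and do not analyse the Q-learning layer. Assumption 2 excludes protocols that forward the agents' excess costs across the network in separate messages.

## 4 Preliminaries

### 4.1 The Hedge Rule

Hedge with prior $\nu$ and rate $\eta$ plays the distribution proportional to $\nu(i)e^{\eta S_{t-1}(i)}$. For payoffs in $[-1,1]$, its regret against expert $i$ is at most [13, Chapter 2]
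$$\frac{\log(1/\nu(i))}{\eta}+\frac{\eta T}{2}.\tag{1}$$

### 4.2 The Markov Chain Tree Theorem

Consider an irreducible chain with off-diagonal transition probabilities, or rates, $r(i,j)$. The stationary mass of $i$ is proportional to the sum, over spanning trees directed towards $i$, of the product of $r$ over the tree [14].

### 4.3 Estimates for the Mixing Time

For a non-empty set $A$, put $e(A)=\sum_{i\in A,\,j\notin A}\pi(i)P(i,j)/\pi(A)$. The next two lemmas are standard in substance.

**Lemma 1.** *Let $P$ be irreducible and $\tau=\tau(P)$.*

*(a) If $\tau<\infty$, every distribution $\mu$ satisfies $\|\mu-\pi\|\le2\tau\|\mu-\mu P\|$.*

*(b) Disjoint non-empty sets $A,B$ satisfy $e(A)+e(B)\ge1/(2\tau)$.*

*(c) If the entries of size at least $\theta$ form a strongly connected graph containing all loops, then $\tau\le N\lceil\theta^{-N}\rceil$.*

*Proof.* (a) The matrix $P^\tau$ halves total variation distances. Hence $\|\mu-\pi\|\le\|\mu-\mu P^\tau\|+\frac12\|\mu-\pi\|$, and the first term is at most $\tau\|\mu-\mu P\|$.

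(b) Start from $\pi$ conditioned on $A$. The law at each time is at most $\pi/\pi(A)$, so the chain leaves $A$ within $\tau$ steps with probability at most $\tau e(A)$. The same holds for $B$. The two laws at time $\tau$ are within distance $\frac12$, which gives $1-\tau e(A)-\tau e(B)\le\frac12$.

(c) All entries of $P^N$ are at least $\theta^N$, so $P^N$ contracts distances by the factor $1-N\theta^N$. ∎

**Lemma 2.** *Suppose $P(i,j)=Q_{ij}/u_i$ on the edges, with $Q_{ij}=Q_{ji}>0$ and $P(i,i)\ge\frac12$. Fix a vertex $b$. For each $k$, let $\rho_k$ be the sum of $1/Q_{ij}$ along some walk from $k$ to $b$, and put $h=\sum_ku_k\rho_k$. Then $\pi\propto u$ and $\tau(P)\le16h+2$.*

*Proof.* Detailed balance gives $\pi\propto u$. We use two identities from [15, Chapters 9 and 10].

First, the expected number of visits to $k$ before hitting $b$, starting from $k$, is $u_k$ times the effective resistance between $k$ and $b$. This is at most $u_k\rho_k$, and other starting points give no more. So the hitting time $T_b$ has mean at most $h$ from every state.

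Second, $\sum_{n\ge0}(P^n(b,b)/\pi(b)-1)=\mathbb E_\pi T_b$. The terms are non-negative and non-increasing, since the eigenvalues of $P$ lie in $[0,1]$. By Cauchy–Schwarz and reversibility,
$$4\|P^n(b,\cdot)-\pi\|^2\le\frac{P^{2n}(b,b)}{\pi(b)}-1\le\frac h{2n}.$$
Take $n=\lceil8h\rceil$. Then $\|P^n(b,\cdot)-\pi\|\le\frac18$, and from any state $T_b\le n$ with probability at least $\frac78$. Thus every row of $P^{2n}$ is within $\frac14$ of $\pi$. ∎

## 5 Intuition behind the Results

If $a$ and $b$ are at distance at least three, no row sees both of them. The chain itself must then decide which has the larger cost, to accuracy $\epsilon$. For this the rows near $a$ must take about $1/\epsilon$ different forms. A rapidly mixing chain is insensitive to very small entries and to small relative changes in the others. It can therefore distinguish only a power of $\log\tau$ forms.

With diameter two, every pair of agents is seen by some row. It suffices to give each agent a small share of its neighbours' weight, so that it can act as a relay.

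For satisfiability every agent compares its cost with a known bound. Cumulative excess costs then stay below $R$, and weights that grow linearly are enough.

## 6 Algorithms

In round $t$ let $w_i=e^{\eta S_{t-1}(i)}$, where $\eta=4\log N/R$. The formulas give $P_t(i,j)$ for $j\in\mathscr N(i)$, and the diagonal takes the remaining mass.

**Rule A (row-wise Hedge).**
$$P_t(i,j)=\frac{w_j}{\sum_{k\in\mathscr N[i]}w_k}.$$

**Rule B (relaying).** With $\delta=R/(4NT)$,
$$u_i=w_i+\delta\sum_{k\in\mathscr N(i)}w_k,\qquad P_t(i,j)=\frac{\delta(w_i+w_j)}{2Nu_i}.$$

**Rule C (self-weighting).** With $L=R^2/(3NT)$,
$$u_i=L+\min\{S_{t-1}(i)^+,R\},\qquad P_t(i,j)=\frac L{2Nu_i}.$$

For $R\le T$ all three rules are local and reversible, and Rules B and C have diagonal entries at least $\frac12$.

**Remark 2.** Rule A is essentially the update of [1], with the self-weight also updated and with no uniform mixing. Its stationary distribution is familiar from biased random walks [16]. The weights of Rule C are those of regret matching [17] with a floor added.

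## 7 The Cost of Satisfiability

**Theorem 1.** *If $G$ is not complete and $\sqrt{3NT}\le R\le T$, then*
$$\frac T{4R}\le\mathcal C_{\rm sat}\le130N^4\,\frac TR .$$
*The lower bound holds for every $R>0$.*

*Proof.* For the upper bound use Rule C, noting that $L\ge1$. Let
$$\Phi(S)=\sum_i\left[\tfrac12(S(i)^+)^2+LS(i)\right].$$
Take an admissible sequence, and suppose inductively that $\max_iS_s(i)\le R$ for all $s<t$. In each round $s\le t$ we then have $u=\nabla\Phi(S_{s-1})$ and $\pi_s\propto u$. Therefore
$$\Phi(S_s)-\Phi(S_{s-1})\le\langle u,v_s\rangle+N/2\le N/2.$$
Summing, and using $S_t(i)\ge-T$, gives
$$\sum_i(S_t(i)^+)^2\le NT+2LNT\le R^2.$$
This completes the induction. Lemma 2 applies with $Q_{ij}=L/(2N)$ and
$$h\le N(L+R)\frac{2N^2}{L}\le8N^4\,\frac TR,$$
which gives the bound on the cost.

For the lower bound, take any rule and two non-adjacent agents $a,b$. Put
$$v_t(a)=1-P_t(a,a),\qquad v_t(b)=1-P_t(b,b),\qquad v_t(i)=-1\ \text{ otherwise}.$$
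The stationary mass that leaves $a$ or $b$ in one step lands outside $\{a,b\}$. Hence $\pi_t(a)v_t(a)+\pi_t(b)v_t(b)\le\pi_t([N]\setminus\{a,b\})$, and the sequence is admissible. Lemma 1(b), applied to the two singletons, gives
$$\sum_t\frac1{2\tau(P_t)}\le S_T(a)+S_T(b)\le2R.$$
The inequality between the arithmetic and harmonic means finishes the proof. ∎

## 8 The Cost of Small Regret

### 8.1 Guarantees for Rules A and B

If $R\ge3\sqrt{T\log N}$, then (1) shows that Hedge with the uniform prior and our rate $\eta$ has regret at most $R/2$.

**Lemma 3.** *Let $3\sqrt{T\log N}\le R\le T$. Rules A and B have regret at most $R$. Rule A has $\log\tau(P_t)=O(N\log N\cdot T/R)$. If $G$ has diameter two, Rule B has $\tau(P_t)\le770N^3T/R$.*

*Proof.* Under Rule A, detailed balance gives $\pi_t(i)\propto w_i\sum_{j\in\mathscr N[i]}w_j$. This is either marginal of the distribution proportional to $w_iw_j$ on ordered pairs with $j\in\mathscr N[i]$. That distribution is Hedge with rate $2\eta$ for the payoffs $(v_t(i)+v_t(j))/2$. There are at most $N^2$ pairs, and they include every $(i,i)$. By (1) the regret is at most $\log N/\eta+\eta T\le R$. Lemma 1(c), with $\theta=e^{-2\eta T}/N$, bounds the mixing time.

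Under Rule B, $\pi_t\propto u$ is within distance $\delta N$ of Hedge. The regret is thus at most $R/2+2\delta NT=R$.

Now let $G$ have diameter two. Let $b$ maximise $w$, and let $k^*$ maximise $w$ over $\mathscr N[k]$. Then $u_k\le2w_{k^*}$. Walk from $k$ to $k^*$, and from there to $b$ in at most two steps. Each edge used has $k^*$ or $b$ as an endpoint, so it has
$$Q_{ij}=\frac{\delta(w_i+w_j)}{2N}\ge\frac{\delta w_{k^*}}{2N}.$$
Hence $u_k\rho_k\le12N/\delta$ and $h\le48N^3T/R$. Apply Lemma 2. ∎

### 8.2 Technical Results on Distant Agents

Fix agents $a,b$ at distance at least three. Let $B$ be the component of $b$ after deleting $\mathscr N[a]$, and let $A=[N]\setminus B$. Both sets induce connected subgraphs, with $\mathscr N[a]\subseteq A$ and $\mathscr N[b]\subseteq B$.

Assume $K=\lfloor T/(80R)\rfloor\ge1$. For integers $0\le k\le K$ and $0\le l<K$, *instance* $(k,l)$ is the constant sequence
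$$v(a)=\frac kK,\qquad v(b)=\frac{l+1/2}K,\qquad v(i)=0\ \text{ otherwise}.$$
In a fixed round, the rows in $\mathscr N[a]$ depend only on $k$, those in $\mathscr N[b]$ depend only on $l$, and the others depend on neither.

Fix a rule with regret at most $R$ on these instances and with finite cost $\bar\tau$. Let $\phi_t(k,l)$ be the value of $\pi_t(A)$ in instance $(k,l)$. Put $\Lambda=2K(K+1)\bar\tau$, and call round $t$ *fast* if $\tau(P_t)\le\Lambda$ in all instances. By Markov's inequality, at least $T/2$ rounds are fast.

Call a partition of $\{0,\dots,K\}$ *flat* in round $t$ if
$$|\phi_t(k,l)-\phi_t(k',l)|\le\tfrac12$$
for every $l$ and all $k,k'$ in the same class. The next lemma is an averaged form of the usual counting argument for the greater-than function in communication complexity.

**Lemma 4.** *If every fast round has a flat partition with at most $M$ classes, then $M\ge T/(160R)$.*

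*Proof.* Let $d_{kl}=|k-l-\frac12|$. Define the error $\xi_t(k,l)$ to be $\phi_t(k,l)$ if $k\le l$, and $1-\phi_t(k,l)$ if $k>l$. Round $t$ contributes at least $\xi_t(k,l)d_{kl}/K$ to the regret in instance $(k,l)$. So $\sum_t\xi_t(k,l)\le KR/d_{kl}$.

Put $Z_t=\sum_{k,l}\xi_t(k,l)/d_{kl}$. Since $\sum_{n\in\mathbb Z}(n+\frac12)^{-2}<10$,
$$\sum_tZ_t\le10K^2R.\tag{2}$$

In a fast round, let $k<k'$ be consecutive members of a class. For each of the $k'-k$ values $l\in\{k,\dots,k'-1\}$, flatness gives $\xi_t(k,l)+\xi_t(k',l)\ge\frac12$. Both $d_{kl}$ and $d_{k'l}$ are at most $k'-k$. These terms therefore contribute at least $\frac12$ to $Z_t$.

Different consecutive pairs use different terms, and there are at least $K+1-M$ such pairs. Since at least half the rounds are fast, (2) gives
$$K+1-M\le40K^2R/T\le K/2.$$
Hence $M\ge(K+1)/2\ge T/(160R)$. ∎

Let $\Delta$ be the maximum degree of $G$, and put $m=\Delta(\Delta+1)$.

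**Lemma 5.** *Every fast round has a flat partition with at most $(1+8N\log(16N\Lambda))^m$ classes. For a reversible rule, $\log_2\Lambda+4$ classes suffice.*

*Proof.* Let $\theta=1/(16N\Lambda)$. For $i\in\mathscr N[a]$ and $j\in\mathscr N(i)$, put $r(i,j)=\max\{P_t(i,j),\theta\}$. There are at most $m$ such numbers, and they depend only on $k$. Classify $k$ by the list of integers $\lfloor8N\log(1/r(i,j))\rfloor$. This gives the stated number of classes.

To prove flatness, fix $l$ and put $r=P_t$ on all other off-diagonal entries. Let $\mu_k$ be the stationary distribution for the rates $r$. Their generator is $P_t-I+F$, where each row of $F$ has $\ell^1$ norm at most $2N\theta$. Thus $\mu_k-\mu_kP_t=\mu_kF$, and $\|\mu_k-\mu_kP_t\|\le N\theta$. By Lemma 1(a), $\mu_k$ is within $\frac18$ of the stationary distribution in instance $(k,l)$.

If $k$ and $k'$ share a class, their rates agree within a factor $e^{1/(8N)}$. By the tree theorem, $\mu_k$ and $\mu_{k'}$ agree entrywise within a factor $e^{1/4}$. So $\|\mu_k-\mu_{k'}\|\le\frac14$. The three distances sum to at most $\frac12$, as required.

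Now suppose the rule is reversible. Since $A$ is connected, detailed balance shows that the rows in $A$ determine $\pi_t$ conditioned on $A$. So $U(k)=1/e(A)\ge1$ depends only on $k$. Likewise $V(l)=1/e(B)$ depends only on $l$. Equality of the two flows across the cut, together with Lemma 1(b), gives
$$\phi_t(k,l)=\frac{U(k)}{U(k)+V(l)},\qquad\min\{U(k),V(l)\}\le4\Lambda.$$
Put all $k$ with $U(k)>4\Lambda$ in one class. For these, $\phi_t(k,l)\ge\frac12$ for every $l$. Classify the other $k$ by $\lfloor\log_2U(k)\rfloor$. Within such a class the values of $\phi_t(\cdot,l)$ agree within a factor two, so they differ by at most $\frac12$. ∎

### 8.3 The Trichotomy

**Theorem 2.** *Let $3\sqrt{T\log N}\le R\le T$.*

*(a) If $G$ is complete, then $\mathcal C_{\rm reg}=1$.*

*(b) If $G$ has diameter two, then $T/(4R)\le\mathcal C_{\rm reg}\le770N^3T/R$.*

*(c) If $G$ has diameter at least three, there are $c,C>0$ depending only on $G$ such that, for $T/R\ge C$,*
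$$\exp\big(c\,(T/R)^{1/m}\big)\le\mathcal C_{\rm reg}\le\exp(CT/R).$$

*(d) In case (c), the optimal cost among reversible rules lies between $\exp(cT/R)$ and $\exp(CT/R)$. In particular this holds for $\mathcal C_{\rm reg}$ when $G$ is a tree.*

*The lower bounds in (c) and (d) hold for all $0<R\le T/C$. They need the regret guarantee only on constant sequences in $[0,1]^N$.*

*Proof.* On a complete graph the rows of Rule A are identical, which gives (a). Lemma 3 gives the other upper bounds. Theorem 1 gives the lower bound in (b).

For (c), Lemmas 4 and 5 give
$$1+8N\log(16N\Lambda)\ge\Big(\frac T{160R}\Big)^{1/m}.$$
For a reversible rule they give $\log_2\Lambda+4\ge T/(160R)$. Finally, $\bar\tau=\Lambda/(2K(K+1))$, and the divisor is only quadratic in $T/R$. ∎

**Corollary 1.** *Let $G$ have diameter at least three. Suppose a local rule keeps $P_t(i,j)\ge\theta>0$ for all $j\in\mathscr N[i]$. For every $T$ there is a constant sequence $v\in[0,1]^N$ with*
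$$\max_iv(i)-\frac1T\sum_t\langle\pi_t,v\rangle\ge\frac{c'}{(\log(1/\theta))^m},$$
*where $c'>0$ depends only on $G$. On a tree, $m$ may be replaced by $1$.*

*Proof.* Otherwise apply the lower bound of Theorem 2, with $R/T$ equal to the right-hand side. Since $\theta\le\frac12$, a small enough $c'$ contradicts the bound $N\lceil\theta^{-N}\rceil$ of Lemma 1(c). ∎

**Remark 3.** The Multiplicative Weights update of [1] mixes each row with the uniform distribution, with weight $\epsilon_w$. When the running costs are held fixed, Corollary 1 applies with $\theta=\epsilon_w/N$. The worst-case error in the maximisation over weights is then at least an inverse power of $\log(N/\epsilon_w)$, and in particular is not $O(\epsilon_w)$.

### 8.4 Dependence of the Exponent on the Graph

The restriction to reversible rules in Theorem 2(d) cannot be removed. An irreversible chain can compare two numbers one digit at a time.

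**Theorem 3.** *For every integer $k\ge3$ there are a graph of diameter three with $O(k)$ vertices and a constant $C$ such that*
$$\mathcal C_{\rm reg}\le\exp\big(C\,(T/R)^{2/k}\big)\qquad\text{whenever }3\sqrt{T\log N}\le R\le T/C.$$

*Proof.* Take a clique divided into equal parts $I$ and $J$, whose size is fixed in Step 1. Join a vertex $a$ to all of $I$, and a vertex $b$ to all of $J$. Let $M$ be the least positive integer with $M^k>2\eta T$, so that $M=\Theta((T/R)^{1/k})$. Implied constants depend only on $k$. Write $\lambda(z)=1/(1+e^{-z})$.

*Step 1: a chain that compares.* For real $x,y\in[0,M^k)$ we build an irreducible chain $Q$ on $I\cup J$. Its rows in $I$ depend only on $x$, its rows in $J$ depend only on $y$, and its non-zero entries are at least $e^{-O(M^2)}$. For two fixed states $a'\in I$ and $b'\in J$, its stationary distribution $\nu$ satisfies
$$\frac{\nu(a')}{\nu(a')+\nu(b')}=\lambda(x-y)+O(e^{-M}).\tag{3}$$

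The building block is a *test*, modelled on the two-coin method [18]. It occupies two states $i\in I$ and $j\in J$, and has parameters $s=s(x)$ and $s'=s'(y)$ in $[-8M^2,8M^2]$. From $i$ the chain moves to a "yes" successor with probability $\alpha=e^{s-9M^2}$, and otherwise to $j$. From $j$ it moves to a "no" successor with probability $\alpha'=e^{s'-9M^2}$, and otherwise to $i$. Entered at $i$, the test answers yes with probability
$$\frac{\alpha}{\alpha+\alpha'-\alpha\alpha'}=\lambda(s-s')+O(e^{-M}).$$

Let $x_r,y_r$ be the digits of $M^r$ in the base-$M$ expansions of $x,y$, and put $D_r=\lfloor x/M^r\rfloor-\lfloor y/M^r\rfloor$. Then $D_k=0$ and $D_r=MD_{r+1}+x_r-y_r$.

For $r=k-1,\dots,1$, the position of the chain records the value $d\in\{-1,0,1\}$ found for $D_{r+1}$. The chain compares $D_r$ with $z=\frac32,\frac12,-\frac12,-\frac32$ in turn, stopping at the first yes. It uses tests with
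$$s=2M(dM+x_r-z),\qquad s'=2My_r.$$
Each comparison errs with probability $O(e^{-M})$.

If $D_r\ge2$, then $x-y\ge M$, and the chain moves to $a'$. If $D_r\le-2$, it moves to $b'$. Otherwise it continues with $d=D_r$. After stage $r=1$, a last test with $s=dM+(x\bmod M)$ and $s'=y\bmod M$ sends it to $a'$ on yes and to $b'$ on no. If no error has occurred, this test has $s-s'=x-y$.

From $a'$ and $b'$ the chain returns to the first test. Each such cycle visits exactly one of $a',b'$, which proves (3). There are $O(k)$ tests. Their states, together with $a'$ and $b'$, make up $I\cup J$. By the tree theorem there is $\Gamma=O(M^2)$, with $\Gamma\ge M$, such that $\nu\ge e^{-\Gamma}$ for all $x,y$.

*Step 2: the rule.* Rescale the Hedge weights so that $\sum_{i\in I\cup J}w_i=1$. Every agent in the clique knows the scale factor, and $w_a,w_b\le e^{2\eta T}$. Put
$$x=(\log w_a-3\Gamma)^+,\qquad y=(\log w_b-3\Gamma)^+.$$
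Let $\hat w_i$ be $w_i$ clipped to $[e^{-M},e^{3\Gamma}]$, and let $\nu^0$ be $\nu$ for $x=y=0$. Extend $\nu$ by $\nu(a)=\nu(a')$ and $\nu(b)=\nu(b')$, and extend $\nu^0$ likewise. Put $u_i=\hat w_i/\nu^0(i)$.

For distinct $i,j$ in the clique, set $P_t(i,j)=\theta Q(i,j)/u_i$. Also set
$$P_t(a,a')=\theta,\qquad P_t(a',a)=\theta u_a/u_{a'},$$
and likewise for $b$. All other off-diagonal entries are zero. The constant $\theta=e^{-O(M^2)}$ is chosen so that the diagonal is always at least $\frac12$.

The rule is local, and Lemma 1(c) gives $\tau(P_t)\le e^{O(M^2)}$. Balancing flows gives
$$\pi_t(i)\propto\hat w_i\,\nu(i)/\nu^0(i).\tag{4}$$

*Step 3: accuracy.* We claim that $\pi_t$ is within $O(e^{-M})$ of Hedge. If $x=y=0$, then $\pi_t\propto\hat w$ and $0\le\hat w_i-w_i\le e^{-M}$, so the claim holds.

Otherwise suppose $w_a\ge w_b$ and $x>0$; the opposite case is the same. In (4), agent $a$ has mass at least $e^{2\Gamma}$, and each agent in the clique has mass at most $e^\Gamma$. So the clique has probability $O(e^{-M})$ under $\pi_t$, as it does under Hedge. Since $x\ge y$ and $\hat w_b\le\hat w_a$, applying (3) to both $\nu$ and $\nu^0$ gives
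$$\frac{\pi_t(b)}{\pi_t(a)}=\frac{\hat w_be^y}{\hat w_ae^x}+O(e^{-M})=\frac{w_b}{w_a}+O(e^{-M}).$$
This proves the claim. The regret is at most $R/2+O(Te^{-M})$, which is at most $R$ when $T/R$ is large. ∎

## 9 Replacing the Multiplicative Weights Update

In Rule A each agent simply runs a no-regret algorithm on its neighbourhood. We show that other standard algorithms cannot be used in the same way.

Let $\psi\in C^2(0,1]$ have $\psi''>0$, with $\psi'(u)\to-\infty$ and $\psi''(u)\to\infty$ as $u\to0$. Examples are the entropy $u\log u$, the log-barrier $-\log u$, and the Tsallis regularisers $-u^s$ for $0<s<1$. Give agent $i$ a relative rate $\eta_i>0$ and an initial row $P^0(i,\cdot)$ that is positive exactly on $\mathscr N[i]$. For $x\in\mathbb R^N$ define $P(x)$ by
$$\psi'(P(i,j))=\psi'(P^0(i,j))+\eta_ix_j-\lambda_i,\qquad j\in\mathscr N[i],$$
where $\lambda_i$ normalises the row. Row-wise follow-the-regularised-leader uses $P_t=P(\eta S_{t-1})$, where $\eta>0$ is now a free parameter. The stationary distribution $\pi(x)$ is positive and continuously differentiable. Put $J_{kj}=\partial\pi(j)/\partial x_k$.

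**Lemma 6.** *If $J$ is not symmetric at some point, there are $c,\eta_0>0$ such that the worst-case regret is at least $cT$ for all $T$ and all $\eta\le\eta_0$.*

*Proof.* There is a polygonal loop based at $0$ with $\oint\langle\pi,dx\rangle=-2\zeta<0$. For a constant $\ell$ and all small $\eta$, it can be cut into at most $\ell/\eta$ steps of sup-norm at most $\eta$, with left Riemann sum at most $-\zeta$. Use these steps, divided by $\eta$, as the vectors $v_t$. A circuit returns $S$ to $0$ and adds at least $\zeta/\eta$ to the regret.

If $T\ge\ell/\eta$, make at least $\eta T/(2\ell)$ circuits and pad with zeros. If $T<\ell/\eta$, take $v_t=(1,0,\dots,0)$ throughout. Then $\eta S_t$ stays in a fixed compact set, on which $\pi(1)$ is bounded away from $1$. ∎

**Theorem 4.** *Let $G$ be non-complete. Suppose that $\psi''(u)=1/(\kappa u)$ for a constant $\kappa$, that the $\eta_i$ are equal, and that $P^0$ is reversible. Then $\eta=T^{-1/2}$ gives regret $O(\sqrt T)$. If any of these three conditions fails, the regret is linear in the sense of Lemma 6.*

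*Proof.* Under the three conditions, the argument for Rule A applies with the symmetric prior $\mu(i)P^0(i,j)$ on pairs, where $\mu$ is stationary for $P^0$. For the converse, we assume that $J$ is symmetric everywhere and derive the conditions.

*Step 1: a commutation relation.* Put $d=1/\psi''$, with $d(0)=0$, and write $d_{ij}=d(P(i,j))$. Then
$$\partial_kP(i,j)=\eta_i\Big(d_{ij}\mathbb I(j=k)-\frac{d_{ij}d_{ik}}{\sum_ld_{il}}\Big).$$
So $H_{kj}=\sum_i\pi(i)\partial_kP(i,j)$ is symmetric. Differentiating $\pi(I-P)=0$ gives $J(I-P)=H$. Hence $JP$ is symmetric, that is, $JP=P^\top J$. It follows that
$$HP=P^\top H.\tag{5}$$

*Step 2: restriction to three agents.* Let $W=\{a,o,b\}$ induce a path with centre $o$. For $j\notin W$ put $x_j=-n\operatorname{dist}(j,W)$, and let $n\to\infty$. The rows in $W$ converge to those of the same rule on the path. Every other vertex moves closer to $W$ with probability tending to one. So $\pi$ converges to the stationary distribution on the path.

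Loop integrals in the variables $x_a,x_o,x_b$ vanish for each $n$, and hence in the limit by bounded convergence. Thus the rule on the path also has a symmetric Jacobian and satisfies (5).

Work on this path, and rescale $x$ so that $\eta_o=1$. Write $\alpha=P(a,o)$ and $\beta=P(b,o)$, and let $p,q,r$ be $P(o,a),P(o,b),P(o,o)$. Put
$$f(u)=\frac{d(u)}u,\qquad\chi(u)=\frac{d(u)d(1-u)}{d(u)+d(1-u)},\qquad D=d(p)+d(q)+d(r).$$
The $(a,b)$ entry of (5) reads $H_{ab}(\alpha-\beta)+qH_{ao}-pH_{bo}=0$. Since $\pi(a)=\pi(o)p/\alpha$,
$$\frac{H_{ab}}{\pi(o)}=-\frac{d(p)d(q)}D,\qquad\frac{H_{ao}}{\pi(o)}=-\frac{\eta_ap\chi(\alpha)}\alpha-\frac{d(p)d(r)}D,$$
and similarly for $H_{bo}$. Substitution gives
$$D\Big(\frac{\eta_b\chi(\beta)}\beta-\frac{\eta_a\chi(\alpha)}\alpha\Big)=f(p)f(q)(\alpha-\beta)+d(r)\big(f(p)-f(q)\big).\tag{6}$$

*Step 3: three limits.* First let $x_b\to-\infty$. Then $q\to0$ and $\beta\to1$, while $p$ and $r$ have positive limits. The left side of (6) has a finite negative limit. The right side equals
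$$d(r)f(p)-f(q)\big[f(p)(\beta-\alpha)+d(r)\big],$$
and the bracket has a positive limit. So $\kappa=f(0+)$ exists and lies in $(0,\infty)$.

Next let $x_b\to+\infty$. Then $p,r,\beta\to0$, $D\to f(1)$ and $\chi(\beta)/\beta\to\kappa$. We obtain
$$\eta_b\kappa-\eta_a\chi(\alpha)/\alpha=\kappa\alpha\qquad\text{for all }\alpha\in(0,1).$$
Letting $\alpha\to1$ gives $\eta_b=1$. By symmetry $\eta_a=1$, and therefore $\chi(u)=\kappa u(1-u)$. Equivalently,
$$f(u)f(1-u)=\kappa\big(d(u)+d(1-u)\big).\tag{7}$$
Since $1/\chi(u)=\psi''(u)+\psi''(1-u)$, integration also gives $\psi'(u)=\kappa^{-1}\log u+O(1)$ as $u\to0$. Equation (6) now becomes
$$\big(\kappa D-f(p)f(q)\big)\,\frac{\alpha-\beta}r=f(r)\big(f(p)-f(q)\big).$$

Finally let $x_o\to-\infty$, with $x_a,x_b$ fixed so that $(p,q)\to(u,1-u)$ for a given $u\in(0,1)$. Each of $\psi'(\alpha),\psi'(\beta),\psi'(r)$ equals $x_o+O(1)$, so $(\alpha-\beta)/r$ stays bounded. By (7) the left side tends to zero. Hence $f(u)=f(1-u)$, and (7) gives $f\equiv\kappa$. This is the first condition.

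*Step 4: rates and reversibility.* We have shown that rates agree on every induced three-vertex path. Every vertex lies on such a path, because $G$ is connected and not complete. Adjacent $i,j$ with $\mathscr N[i]\ne\mathscr N[j]$ lie on a common one. If $\mathscr N[i]=\mathscr N[j]$, replacing $i$ by $j$ in such a path gives another. So all rates agree.

On $G$, the matrix $H$ is now a positive multiple of $\Pi-P^\top\Pi P$, where $\Pi=\operatorname{diag}(\pi)$. With $F=\Pi P-P^\top\Pi$, equation (5) becomes $F=P^\top FP$. Since $P$ is irreducible and aperiodic,
$$F=(P^\top)^nFP^n\longrightarrow\pi^\top(\mathbf 1^\top F\mathbf 1)\,\pi=0.$$
At $x=0$ this is detailed balance for $P^0$. ∎

## 10 Conclusions

We studied how slowly a locally modulated gossip matrix must mix for its stationary distribution to serve as the weights of a multi-agent problem. Meeting feasible bounds to accuracy $\epsilon$ costs $\Theta(1/\epsilon)$ on every non-complete graph. Tracking the worst agent costs the same at diameter two, and superpolynomially more at every larger diameter. This favours aiming directly at satisfiability, as Rule C does.

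We have not determined the exact exponent for irreversible rules on a general graph of diameter at least three, nor the best dependence on $N$. It would also be useful to analyse Rule C together with Q-learning when only one gossip step is taken per sample.
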